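# Pooled, Federated and Meta-Analytic ATE Estimation: A Short Proof of the Variance Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khellaf, Bellet and Josse compared estimators of the Average Treatment Effect (ATE) across several randomized trials with a common linear outcome model. Their main theorem states that three federated estimators have the asymptotic variance of the pooled estimator, that inverse-variance meta-analysis comes next, and that sample-size meta-analysis comes last. We give a short, self-contained proof under the same assumptions. To first order, all six estimators are weighted sums of the same uncorrelated sample means. Pooling minimizes the resulting variance over all weights, inverse-variance meta-analysis minimizes it over a subset, and sample-size meta-analysis is a point of that subset. The variance formulas and the equality cases come out of the same argument, and a matrix version handles covariate shift.

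## 1 INTRODUCTION

When several Randomized Controlled Trials (RCTs) cannot share patient records, they can still combine either their ATE estimates (meta-analysis) or their outcome regressions (federation). Khellaf, Bellet and Josse (2025), cited below as KBJ, determined how much precision each choice loses relative to pooling the records. For trials on a common population, their Theorem 2 reads

$$\mathbb V^\infty(\hat\tau_{\rm pool})=\mathbb V^\infty(\hat\tau_{\rm fed})\le \mathbb V^\infty(\hat\tau_{\text{Meta-IVW}})\le \mathbb V^\infty(\hat\tau_{\text{Meta-SW}}).$$

Theirs is the only earlier proof of the full statement that we know. It computes the covariance of each coefficient estimator, a local limit law, the covariances between individual predicted effects, and the variance under each aggregation rule. It then compares the resulting formulas using Lagrange multipliers and two applications of Jensen's inequality.

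**Contributions.** We show that the six variances are values of one quadratic form $Q$ in three weight vectors, and that the theorem is the statement

$$\min_{a,b,c}Q(a,b,c)\ \le\ \min_a Q(a,a,a)\ \le\ Q(\rho,\rho,\rho),$$

where $\rho$ lists the relative sizes of the studies. The proof (Appendix A.1) consists of one short lemma on least squares, one application of the central limit theorem and one completed square. It computes no covariance matrix of regression coefficients and never compares two variance formulas. Only second moments are needed, and the covariates need not be centered. We also prove KBJ's ordering under covariate shift and correct a variance formula stated alongside it. The only results used without proof are the law of large numbers, the multivariate central limit theorem, and Slutsky's lemma with continuous mapping.

**Related work.** The orderings are due to KBJ, whose one-shot estimators follow Xiong et al. (2023). Our tools are classical, and what we add is the reduction of all the estimators to one quadratic form. Lemma 1 is a version of the usual expansion of a regression-adjusted mean (Tsiatis et al., 2008; Lin, 2013; Wager, 2020; Ye et al., 2023), on which KBJ also rely for a single trial. Rosenblatt and Nadler (2016) prove, for general smooth losses, that averaging local fits matches the pooled fit to first order. The exact recovery of a pooled regression from local ones appears in Becker and Wu (2007).

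Pooled and two-stage analyses have been compared for likelihood models by Lin and Zeng (2010), for linear models by Mathew and Nordström (2010), and for inverse propensity weighting by Guo et al. (2024). The optimality of inverse-variance weights is standard (Cochran, 1954). If variances are read as resistances, the first inequality above is Lehman's (1960) series-parallel inequality. Proving it by relaxing a minimization is the familiar least-power argument for networks; see Anderson and Duffin (1969), who also treat matrices.

## 2 GENERAL FRAMEWORK

**Notations.** We observe $n$ i.i.d. copies of $(H,W,X,Y)$. Here $H\in\{1,\dots,K\}$ is the study, $W\in\{0,1\}$ the treatment, $X\in\mathbb R^d$ a row vector of covariates with finite second moments, and $Y$ the outcome. Put $X'=(1,X)$, $\mu'=\mathbb E(X')$ and $\Sigma=\mathbb V(X)$.

*Cell* $(k,w)$ is the set of observations with $H=k$ and $W=w$, and *arm* $w$ is the set with $W=w$. Study $k$, arm $w$ and cell $(k,w)$ have sizes $n_k$, $n^{(w)}$ and $n_k^{(w)}$. Sample means carry a bar and the same indices. A bar without indices is a mean over all $n$ observations.

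**Average treatment effect in $K$ RCTs.** Let $\rho_k=\mathbb P(H=k)>0$. In study $k$, treatment is a Bernoulli draw with parameter $p_k\in(0,1)$, independent of the covariates and potential outcomes. Set $p=\sum_k\rho_kp_k$. The cell probabilities are

$$\pi_k^{(1)}=\rho_kp_k,\qquad \pi_k^{(0)}=\rho_k(1-p_k).$$

In every study, $Y(w)=X'\theta^{(w)}+\varepsilon(w)$, where $\theta^{(w)}$ consists of an intercept and slopes $\beta^{(w)}$. Given $X$, the noise has mean $0$ and variance $\sigma^2>0$. We observe $Y=Y(W)$, so $\varepsilon=\varepsilon(W)$ satisfies

$$\mathbb E(\varepsilon\mid X,W,H)=0,\qquad \mathbb E(\varepsilon^2\mid X,W,H)=\sigma^2. \tag{1}$$

The ATE, the centered conditional effect and its variance are

$$\tau=\mu'(\theta^{(1)}-\theta^{(0)}),\qquad \xi=X'(\theta^{(1)}-\theta^{(0)})-\tau,\qquad D=\mathbb E(\xi^2)=\|\beta^{(1)}-\beta^{(0)}\|_\Sigma^2 .$$

We write $\mathbb V^\infty(\hat\tau)=V/n$ when $\sqrt n(\hat\tau-\tau)$ converges in law to $\mathcal N(0,V)$.

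Let $G_k^{(w)}$ be the sum of $X_i'^\top X_i'$ over cell $(k,w)$, and let $G^{(w)}=\sum_kG_k^{(w)}$. The local regressions exist under the following condition.

**Condition 1 (Local Full Rank).** Every $G_k^{(w)}$ is invertible.

Let $A_k=\mathbb E(X'^\top X'\mid H=k)$. If some $A_k$ is singular, Condition 1 fails almost surely for every $n$, so we take all $A_k$ invertible. Then $G_k^{(w)}/n\to\pi_k^{(w)}A_k$, and the condition holds with probability tending to one. The values given to the estimators when it fails do not affect their limit laws.

## 3 HOMOGENEOUS POPULATION

In KBJ's homogeneous model, the joint law is $\mathbb P(H)\,\mathbb P(W\mid H)\,\mathbb P(X)\,\mathbb P(Y\mid X,W)$. Thus $X$ is independent of $(H,W)$, and every $A_k$ equals $A=\mathbb E(X'^\top X')$. Define

$$v(t)=D+\frac{\sigma^2}{t}+\frac{\sigma^2}{1-t},\qquad \alpha_k=\frac{\rho_k/v(p_k)}{\sum_l\rho_l/v(p_l)} .$$

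### 3.1 Definition of the Estimators

Let $\hat\theta_k^{(w)}$ and $\hat\theta_{\rm pool}^{(w)}$ be the least squares coefficients of $Y$ on $X'$ in cell $(k,w)$ and in arm $w$. The local and pooled estimators are

$$\hat\tau_k=\bar X_k'\big(\hat\theta_k^{(1)}-\hat\theta_k^{(0)}\big),\qquad \hat\tau_{\rm pool}=\bar X'\big(\hat\theta_{\rm pool}^{(1)}-\hat\theta_{\rm pool}^{(0)}\big).$$

**Definition 1 (Meta-Analysis Estimators).** Sample-size weighting (SW) and inverse-variance weighting (IVW) give

$$\hat\tau_{\text{Meta-SW}}=\sum_k\frac{n_k}{n}\hat\tau_k,\qquad \hat\tau_{\text{Meta-IVW}}=\sum_k\hat\alpha_k\hat\tau_k,$$

where the $\hat\alpha_k$ sum to one and are inversely proportional to the local asymptotic variances $v(p_k)/n_k$.

**Remark 1.** KBJ write $\mathbb V(\hat\tau_k)$ in their definition and use $v(p_k)/n_k$ for it in their proof, as we do. Our argument needs only that $\hat\alpha\to\alpha$ in probability. It therefore covers any exact or estimated variances asymptotically equivalent to $v(p_k)/n_k$.

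**Definition 2 (Federated Estimators).** The one-shot (1S) and gradient descent (GD) coefficients are

$$\hat\theta^{(w)}_{\text{1S-SW}}=\sum_k\frac{n_k^{(w)}}{n^{(w)}}\hat\theta_k^{(w)},\qquad \hat\theta^{(w)}_{\text{1S-IVW}}=(G^{(w)})^{-1}\sum_kG_k^{(w)}\hat\theta_k^{(w)},\qquad \hat\theta^{(w)}_{\rm GD}=\hat\theta^{(w)}_{\rm pool}.$$

The last equality is KBJ's convention that gradient descent is run to convergence. For $\mathrm{fed}\in\{\text{1S-SW},\text{1S-IVW},\text{GD}\}$,

$$\hat\tau_{\rm fed}=\sum_k\frac{n_k}{n}\bar X_k'\big(\hat\theta_{\rm fed}^{(1)}-\hat\theta_{\rm fed}^{(0)}\big)=\bar X'\big(\hat\theta_{\rm fed}^{(1)}-\hat\theta_{\rm fed}^{(0)}\big).$$

### 3.2 Comparison of the Federated Estimators

Study $k$ contributes three errors: $\bar\xi_k$ from sampling its covariates, $\bar\varepsilon_k^{(1)}$ from its treated patients, and $\bar\varepsilon_k^{(0)}$ from its controls. Meta-analysis must give the three a common weight, whereas pooling and federation weight each one optimally.

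**Table 1.** Limiting weights and asymptotic variances in the homogeneous setting.

| Estimator | $a_k$ (on $\bar\xi_k$) | $b_k$ (on $\bar\varepsilon_k^{(1)}$) | $c_k$ (on $-\bar\varepsilon_k^{(0)}$) | $n\mathbb V^\infty$ |
|---|---|---|---|---|
| Pool, GD, 1S-IVW, 1S-SW | $\rho_k$ | $\pi_k^{(1)}/p$ | $\pi_k^{(0)}/(1-p)$ | $v(p)$ |
| Meta-IVW | $\alpha_k$ | $\alpha_k$ | $\alpha_k$ | $\big(\sum_k\rho_k/v(p_k)\big)^{-1}$ |
| Meta-SW | $\rho_k$ | $\rho_k$ | $\rho_k$ | $\sum_k\rho_kv(p_k)$ |
| Local, study $l$ | $\mathbf 1_{k=l}$ | $\mathbf 1_{k=l}$ | $\mathbf 1_{k=l}$ | $v(p_l)/\rho_l$ |

**Theorem 1 (KBJ's Theorem 2; proof in Appendix A.1).** *In the homogeneous model, the estimators are asymptotically normal around $\tau$ with the variances in Table 1. For $\mathrm{fed}\in\{\text{1S-SW},\text{1S-IVW},\text{GD}\}$,*

$$\mathbb V^\infty(\hat\tau_{\rm pool})=\mathbb V^\infty(\hat\tau_{\rm fed})\le \mathbb V^\infty(\hat\tau_{\text{Meta-IVW}})\le \mathbb V^\infty(\hat\tau_{\text{Meta-SW}}).$$

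*The first inequality is an equality if and only if all $p_k$ are equal. The second is an equality if and only if all $p_k(1-p_k)$ are equal.*

## 4 HETEROGENEOUS COVARIATE DISTRIBUTIONS

Now let the law of $X$ depend on $H$, keeping the assumptions of Section 2. Put $M_k^{(w)}=\pi_k^{(w)}A_k$ and $M^{(w)}=\sum_kM_k^{(w)}$. The next result contains KBJ's Theorem 3 and the ATE comparison in their Proposition 2.

**Theorem 2 (Proof in Appendix A.2).** *Under covariate shift,*

$$\mathbb V^\infty(\hat\tau_{\rm pool})=\mathbb V^\infty(\hat\tau_{\rm GD})=\mathbb V^\infty(\hat\tau_{\text{1S-IVW}})\le\min\big\{\mathbb V^\infty(\hat\tau_{\text{Meta-SW}}),\ \mathbb V^\infty(\hat\tau_{\text{1S-SW}})\big\},$$

*and $n\mathbb V^\infty(\hat\tau_{\rm pool})=D+\sigma^2\sum_w\mu'(M^{(w)})^{-1}\mu'^\top$.*

**Remark 2.** KBJ state that the pooled variance remains $v(p)/n$ in this setting. This can fail, because $X$ and $W$ may now be dependent. Take $K=2$, $d=1$, $\rho_1=\rho_2=1/2$, $(p_1,p_2)=(3/4,1/4)$ and $\beta^{(1)}=\beta^{(0)}$. Let $X$ be $\mathcal N(1,1)$ in study 1 and $\mathcal N(-1,1)$ in study 2. Then $D=0$, $\mu'=(1,0)$, and the two matrices $M^{(w)}$ are

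$$\begin{pmatrix}1/2&\pm1/4\\ \pm1/4&1\end{pmatrix}.$$

Hence $n\mathbb V^\infty(\hat\tau_{\rm pool})=32\sigma^2/7$, while $v(p)=4\sigma^2$. By Theorem 2, their ordering holds nonetheless.

## 5 CONCLUSION

In a homogeneous population, the precision lost by inverse-variance meta-analysis is the cost of one constraint: the three errors of a study must share a weight. The constraint costs nothing exactly when all studies use the same treatment probability. As in KBJ, these statements are asymptotic, with $K$ and $d$ fixed. We have not treated their model with study-effects.

# Supplementary Materials

## A PROOFS

### A.1 Homogeneous setting

Write $U\simeq V$ when $U-V=o_P(n^{-1/2})$.

**Lemma 1.** *Let $S$ be arm $w$ or one of its cells. Let $\hat\theta_S$ be the least squares fit on $S$ and $\bar\varepsilon_S$ the mean noise on $S$. If random row vectors $x_n$ tend to $\mu'$ in probability, then $x_n(\hat\theta_S-\theta^{(w)})\simeq\bar\varepsilon_S$.*

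*Proof.* We have $\hat\theta_S-\theta^{(w)}=\hat A^{-1}U$, where $\hat A$ and $U$ are the means of $X'^\top X'$ and $X'^\top\varepsilon$ over $S$. By (1), the summands of $U$ are centered with finite variance, so $U=O_P(n^{-1/2})$. Since $X$ is independent of $(H,W)$, the law of large numbers gives $\hat A\to A$. The first row of $A$ is $\mu'$, so $x_n\hat A^{-1}\to\mu'A^{-1}=(1,0,\dots,0)$. The first coordinate of $U$ is $\bar\varepsilon_S$. ∎

**Proof of Theorem 1.**

**Step 1. A common expansion.** The normal equations of an arm are the sum of those of its cells:

$$G^{(w)}\hat\theta^{(w)}_{\rm pool}=\sum_{i:\,W_i=w}X_i'^\top Y_i=\sum_kG_k^{(w)}\hat\theta_k^{(w)}. \tag{2}$$

So 1S-IVW, like GD, equals the pooled estimator. Now apply Lemma 1 with $x_n=\bar X'$, first to arm $w$ and then to each of its cells:

$$\bar X'\big(\hat\theta^{(w)}_{\rm pool}-\theta^{(w)}\big)\ \simeq\ \bar\varepsilon^{(w)}=\sum_k\frac{n_k^{(w)}}{n^{(w)}}\bar\varepsilon_k^{(w)}\ \simeq\ \bar X'\big(\hat\theta^{(w)}_{\text{1S-SW}}-\theta^{(w)}\big).$$

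Hence the pooled and federated estimators all satisfy $\hat\tau-\tau\simeq\bar\xi+\bar\varepsilon^{(1)}-\bar\varepsilon^{(0)}$, where $\bar\xi=\sum_k(n_k/n)\bar\xi_k$. With $x_n=\bar X_k'$, the lemma likewise gives $\hat\tau_k-\tau\simeq\bar\xi_k+\bar\varepsilon_k^{(1)}-\bar\varepsilon_k^{(0)}$. Every estimator in Table 1 therefore satisfies

$$\hat\tau-\tau\ \simeq\ \sum_k\big(\hat a_k\bar\xi_k+\hat b_k\bar\varepsilon_k^{(1)}-\hat c_k\bar\varepsilon_k^{(0)}\big), \tag{3}$$

with weights converging in probability to the vectors $a,b,c$ in its row.

**Step 2. One limit theorem.** The $3K$ variables $\xi\mathbf 1_{H=k}$ and $\varepsilon\mathbf 1_{H=k,W=w}$ are centered, with variances $\rho_kD$ and $\pi_k^{(w)}\sigma^2$. They are uncorrelated by (1), because the product of two distinct ones is either zero or $\varepsilon$ times a function of $(X,W,H)$. Also $n_k/n\to\rho_k$ and $n_k^{(w)}/n\to\pi_k^{(w)}$. By the central limit theorem, the $\sqrt n\,\bar\xi_k$ and $\sqrt n\,\bar\varepsilon_k^{(w)}$ converge jointly to independent centered normals with variances $D/\rho_k$ and $\sigma^2/\pi_k^{(w)}$. By (3) and Slutsky's lemma, $\sqrt n(\hat\tau-\tau)$ converges to a centered normal with variance

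$$Q(a,b,c)=D\sum_k\frac{a_k^2}{\rho_k}+\sigma^2\sum_k\frac{b_k^2}{\pi_k^{(1)}}+\sigma^2\sum_k\frac{c_k^2}{\pi_k^{(0)}} .$$

**Step 3. Nested minima.** All weight vectors below sum to one. For positive numbers $m_k$ with sum $m$, expanding the square gives

$$\sum_k\frac{a_k^2}{m_k}=\frac1m+\sum_k\frac{(a_k-m_k/m)^2}{m_k}. \tag{4}$$

The left side thus has minimum $1/m$, attained only at $a_k=m_k/m$.

Apply (4) to each of the three sums in $Q$. The pooled weights minimize all three, with value $D+\sigma^2/p+\sigma^2/(1-p)=v(p)$. Next apply it to $Q(a,a,a)=\sum_ka_k^2\,v(p_k)/\rho_k$. The unique minimizer is $\alpha$, with value $(\sum_k\rho_k/v(p_k))^{-1}$, while $a=\rho$ gives $\sum_k\rho_kv(p_k)$. This establishes Table 1, and the ordering is

$$\underbrace{\min_{a,b,c}Q(a,b,c)}_{\text{pool, fed}}\ \le\ \underbrace{\min_aQ(a,a,a)}_{\text{Meta-IVW}}\ \le\ \underbrace{Q(\rho,\rho,\rho)}_{\text{Meta-SW}} .$$

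Since $\sigma^2>0$, equality on the left forces $\alpha_k=\pi_k^{(1)}/p=\pi_k^{(0)}/(1-p)$, hence $p_k=p$ for all $k$. Conversely, if all $p_k$ are equal, the first three rows of Table 1 coincide. Equality on the right holds exactly when $\alpha=\rho$, that is, when $v(p_k)=D+\sigma^2/\big(p_k(1-p_k)\big)$ does not depend on $k$. ∎

### A.2 Distributional shift in covariates

**Proof of Theorem 2.** Identity (2) is algebraic, so GD and 1S-IVW still equal the pooled estimator. For the pooled, 1S-SW and Meta-SW estimators respectively, define the row vector $\hat u_k^{(w)}$ as

$$\bar X'(G^{(w)})^{-1}G_k^{(w)},\qquad \frac{n_k^{(w)}}{n^{(w)}}\bar X',\qquad \frac{n_k}{n}\bar X_k' .$$

In each case $\hat\tau=\sum_k\big(\hat u_k^{(1)}\hat\theta_k^{(1)}-\hat u_k^{(0)}\hat\theta_k^{(0)}\big)$ and $\sum_k\hat u_k^{(w)}=\bar X'$. This gives the exact identity

$$\hat\tau-\tau=\bar\xi+\sum_k\hat u_k^{(1)}\big(\hat\theta_k^{(1)}-\theta^{(1)}\big)-\sum_k\hat u_k^{(0)}\big(\hat\theta_k^{(0)}-\theta^{(0)}\big),$$

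in which

$$\hat\theta_k^{(w)}-\theta^{(w)}=\big(G_k^{(w)}/n\big)^{-1}\,\frac1n\sum_{i=1}^nX_i'^\top\varepsilon_i\mathbf 1_{H_i=k,W_i=w}.$$

By the law of large numbers, $G_k^{(w)}/n\to M_k^{(w)}$, and the $\hat u_k^{(w)}$ have deterministic limits $u_k^{(w)}$ with $\sum_ku_k^{(w)}=\mu'$. The variable $\xi$ and the $2K$ vectors $X'^\top\varepsilon\mathbf 1_{H=k,W=w}$ are centered and mutually uncorrelated by (1). Their variances are $D$ and $\sigma^2M_k^{(w)}$. The central limit theorem and Slutsky's lemma give

$$n\mathbb V^\infty(\hat\tau)=D+\sigma^2\sum_w\sum_ku_k^{(w)}\big(M_k^{(w)}\big)^{-1}u_k^{(w)\top}.$$

Fix $w$ and drop it from the notation. Write $u_k=\mu'M^{-1}M_k+r_k$. Then $\sum_kr_k=0$, so the cross terms vanish and

$$\sum_ku_kM_k^{-1}u_k^\top=\mu'M^{-1}\mu'^\top+\sum_kr_kM_k^{-1}r_k^\top .$$

The last sum is nonnegative. For the pooled estimator every $r_k$ is zero, which proves both the inequality and the formula. ∎
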